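\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{Local, Stable, Translation-Invariant Ways\\ of Climbing the Cluster Tree Are Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro and Qiao gave two ways of completing Hartigan's cluster tree to a partition, and showed that both yield the basins of the gradient flow. We ask what all the ways of doing so are. We consider rules that attach a connected open cluster to each mode of every $C^2$ Morse density $f$ on $\R^d$, the clusters being disjoint with union dense in the support. A rule must depend only on the tree and be local: a cluster survives any change of the density made away from it. Suppose the rule also commutes with translations, is stable under $C^1$-small perturbations, and lets each point climb to its mode at a uniformly acute angle to the gradient. We prove that its clusters are then, up to boundaries, the basins of $\dot x = V(\nabla f(x))$ for a unique normalized continuous map $V$ that does not depend on $f$. Conversely, every $V$ whose basins are always dense gives such a rule. A $C^1$ map $V$ has this property robustly if and only if its Slutsky form is positive definite. Some of these rules come from no norm, and none is invariant under a change of unit in one variable. Finally, when $d \ge 3$ and the rule commutes with all similarities, we show that it is the gradient flow without assuming either stability or the climbing condition.
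\end{abstract}

\section{Introduction}

Nonparametric statistics has two classical descriptions of the clusters of a density. One is a hierarchy and the other is a partition. This paper is about how much freedom there is in passing from the hierarchy to a partition.

\subsection{The cluster tree}
Hartigan \cite{hartigan} takes as clusters the connected components of the upper level sets of the density. Ordered by inclusion, they form a tree whose leaves are the modes. A point that lies below a fork is attached to no leaf in particular, and in practice such points are allocated in a separate step, for which there are many recipes \cite{azzalini, stuetzle, menardi}.

The tree is unchanged when the density is composed with an increasing function. It is also local, since a component remains a component whatever happens to the density away from it. And it commutes with affine maps, so it has no preferred metric.

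\subsection{The gradient flow}
Fukunaga and Hostetler \cite{fukunaga} send each point along its gradient line and group the points that reach the same mode. For a Morse density, this partitions the population up to a null set \cite{chacon}.

Arias-Castro and Qiao \cite{moving, source} have argued that the two descriptions are fundamentally the same. In \cite{source} they climb the tree by projecting onto successive level sets, in two different ways, and prove that both converge to the gradient flow. In \cite{hill} they extend this to a family of algorithms whose steps are close to the gradient direction; see \cite{zhang} for a recent analysis of another gradient-guided method. These results start from a given procedure. They leave open whether a different way of using the tree, perhaps one that moves no points at all, could do equally well.

\subsection{Axioms for clustering}
Questions of this kind call for axioms. For finite metric spaces, there is the impossibility theorem of Kleinberg \cite{kleinberg} and there are characterizations of linkage methods \cite{carlsson, ackerman}, the second of which uses a locality axiom. At the population level, Thomann, Steinwart and Schmid \cite{thomann} and Arias-Castro and Coda \cite{coda} give axioms for the hierarchy. We know of no corresponding published result for partitions. Closest in spirit is the work of Alvarez, Guichard, Lions and Morel \cite{aglm}, who derive the differential equations of image smoothing from invariance and locality. They are given an evolution to start with, whereas we are given only a partition.

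\subsection{Contribution}
We study rules that turn the tree of every $C^2$ Morse density into a partition and that remain local.

Our main result, Theorem~\ref{thm:flow}, classifies those that commute with translations and satisfy a stability condition and a climbing condition. Each of them is given by a differential equation $\dot x = V(\nabla f(x))$, with one continuous map $V$ for all densities. The maps that arise are exactly those whose basins are always dense. Theorem~\ref{thm:slutsky} decides, for $C^1$ maps and outside borderline cases, which these are. Corollary~\ref{cor:sym} draws the consequences for symmetry. In particular, the tree is affine invariant but none of these rules is.

One might suspect that the stability condition, which refers to the gradient, is what brings the gradient into the answer. Theorem~\ref{thm:rigid} shows that for rules that commute with similarities, in dimension $d \ge 3$, no continuity or climbing assumption is needed at all.

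Section~\ref{sec:setting} contains the definitions, and Section~\ref{sec:main} the axioms and results. Section~\ref{sec:discussion} discusses their scope. All proofs are in Section~\ref{sec:proofs}.

\section{Setting and preliminaries}
\label{sec:setting}

We work at the population level, in dimension $d \ge 2$. Let $\cF$ be the class of nonzero integrable functions $f : \R^d \to [0,\infty)$ with the following properties:
\begin{itemize}
\item $f(x) \to 0$ as $\|x\| \to \infty$;
\item $f$ is twice continuously differentiable;
\item the Hessian is nonsingular at every critical point in $\{f > 0\}$.
\end{itemize}
We call these densities, normalization being immaterial. A mode is a local maximum in $\{f>0\}$. The open ball of center $x$ and radius $r$ is $B(x,r)$. ``Near a set'' means on a neighborhood of that set.

\subsection{Rules}
A {\em rule} assigns to every $f \in \cF$ and every mode $m$ of $f$ a connected open set $\cA_f(m) \subset \{f>0\}$ containing $m$, so that for each $f$ these sets are pairwise disjoint and their union is dense in $\{f>0\}$. From now on, {\em cluster} refers to such a set and {\em closed cluster} to its closure. Two rules are {\em equivalent} if they have the same closed clusters. A rule {\em commutes} with an invertible affine map $T$ if $\cA_{f \circ T^{-1}}(Tm) = T\cA_f(m)$ for all $f$ and $m$.

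\subsection{Fields and their basins}
A {\em field} is a continuous map $V : \R^d \to \R^d$ such that
\[
V(\lambda p) = \lambda V(p) \quad (\lambda \ge 0), \qquad \ip{V(p)}{p} = \|p\|^2.
\]
Thus a field chooses an ascent direction for each gradient direction, and the second condition only fixes the speed. A {\em $V$-line} of $f$ is a solution on $[0,\infty)$, starting in $\{f>0\}$, of
\begin{equation}\label{ode}
\dot\gamma = V(\nabla f(\gamma)).
\end{equation}
Solutions exist but need not be unique. The {\em basin} $\cB^V_f(m)$ is the set of points from which every $V$-line converges to the mode $m$. The field is {\em complete} if, for every $f \in \cF$, the union of the basins is dense in $\{f>0\}$. The gradient flow corresponds to $V(p) = p$.

\section{Cluster tree: The local rules}
\label{sec:main}

\subsection{The axioms}
The first two axioms are in force throughout. The first says that the partition above a level is determined by the part of the tree above that level. The second says that the partition is as local as the tree.

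\begin{itemize}
\item[(A1)] {\em Tree.} Let $t \ge 0$, and let $\phi$ be $C^2$ on $[0,\infty)$, zero on $[0,t]$, with $\phi'>0$ on $(t,\infty)$. Then $\cA_{\phi\circ f}(m) = \cA_f(m) \cap \{f>t\}$ whenever $f(m)>t$.
\item[(A2)] {\em Locality.} If $g \in \cF$ equals $f$ near $\overline{\cA_f(m)}$, then $\cA_g(m) = \cA_f(m)$.
\end{itemize}
The classification uses three more.
\begin{itemize}
\item[(A3)] {\em Translations.} The rule commutes with translations.
\item[(A4)] {\em Climbing.} There is a constant $L$, depending only on the rule, such that every $x \in \cA_f(m)$ is joined to $m$ by a continuous path $\zeta : [f(x), f(m)] \to \overline{\cA_f(m)}$, locally Lipschitz on $[f(x), f(m))$, with $f(\zeta(t)) = t$ and $\|\dot\zeta\|\,\|\nabla f(\zeta)\| \le L$ almost everywhere.
\item[(A5)] {\em Stability.} For every $x \in \cA_f(m)$ and every compact $E \subset \{f>0\}\setminus\{m\}$, there is $\eta>0$ such that $B(x,\eta) \subset \cA_g(m)$ whenever $g \in \cF$ equals $f$ outside $E$ and $\|\nabla g - \nabla f\|_\infty \le \eta$.
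\end{itemize}
We call the paths in (A4) {\em climbing paths}. The bound says that they make an angle of at most $\arccos(1/L)$ with the gradient. They may depend on all of $f$, and paths from different points need not be related in any way.

\subsection{Every such rule is a flow}

\begin{theorem}\label{thm:flow}
(a) If a rule satisfies (A1)--(A5), there is exactly one field $V$ such that
\[
\cA_f(m) \subset \cB^V_f(m) \subset \overline{\cA_f(m)} \qquad \text{for all $f \in \cF$ and all modes $m$ of $f$,}
\]
and this field is complete.
(b) The basins of any complete field form a rule that satisfies (A1)--(A5).
\end{theorem}

These rules, up to equivalence, are therefore in bijection with the complete fields. To find $V$, we insert a small bump where the density is affine. The bump acquires a long cluster. By locality, that cluster cannot enter an existing cluster that the bump does not touch, and this forces all clusters to be invariant in one direction. Stability then carries the conclusion from affine pieces to arbitrary densities.

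\subsection{Which fields are complete}
Not every ascent flow gives a partition, because a nondegenerate saddle can attract an open set. Call a field $C^1$ if it is $C^1$ away from the origin, and give such fields the $C^1$ topology on the unit sphere. The {\em Slutsky form} of $V$ at $p \ne 0$ is
\[
n \mapsto \ip{DV(p)\,n}{n}, \qquad n \in V(p)^\perp.
\]
The name comes from consumer theory, where the sign of this form governs the weak axiom of revealed preference \cite{kms}.

\begin{theorem}\label{thm:slutsky}
Let $V$ be a $C^1$ field.
(a) If its Slutsky form is positive definite at every $p \ne 0$, then $V$ is complete, and its basins cover $\{f>0\}$ up to a null set for every $f \in \cF$.
(b) If the form takes a negative value at a point $p$ where $DV(p)$ is invertible, then $V$ is not complete.
Consequently, all $C^1$ fields close enough to $V$ are complete if and only if the condition in (a) holds.
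\end{theorem}

The sign of the form is unchanged when $V$ is multiplied by a positive function. So (a) covers steepest ascent for any norm whose squared dual norm is $C^2$ with positive definite Hessian away from the origin. It also covers $V(p) = p + Jp$ with $J \ne 0$ antisymmetric, which is steepest ascent for no norm. Indeed, the dual norm would be constant along curves orthogonal to $V$, and these include spirals that converge to the origin.

\subsection{Symmetric rules}

\begin{corollary}\label{cor:sym}
Consider a rule that satisfies (A1)--(A5), and let $\mathcal G$ be the group of linear maps with which it commutes up to equivalence.
(a) $\mathcal G$ contains the dilations.
(b) $\mathcal G$ consists of similarities of some inner product. In particular, it contains no map that multiplies one coordinate by a positive factor other than $1$ and fixes the others.
(c) If $\mathcal G$ contains the rotations, then $V(p) = p$ when $d \ge 3$. When $d=2$, $V(p) = p + \mu p^\perp$ for a constant $\mu$, where $p^\perp$ is $p$ turned by a right angle.
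\end{corollary}

With enough symmetry, climbing and stability can be dropped altogether. A similarity is a composition of translations, dilations, rotations and reflections.

\begin{theorem}\label{thm:rigid}
Let $d \ge 3$. A rule that satisfies (A1) and (A2) and commutes with all similarities is equivalent to the gradient flow rule.
\end{theorem}

Nothing is assumed here about how the rule varies with $f$, not even measurability. We show that a single departure from the gradient flow, at a single density, can be copied to steer labels sideways by arbitrarily small perturbations. A cascade of such perturbations then mixes two labels so thoroughly that no open cluster can pass below it. The cascade is inspired by the mixing flows of Aizenman \cite{aizenman} and Depauw \cite{depauw}. That locality can imply continuity is familiar from Peetre's theorem \cite{peetre}.

\section{Discussion}
\label{sec:discussion}

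\subsection{What the tree determines}
Under (A1)--(A5), the tree determines the partition up to one choice made once and for all, that of a field. Projecting in the Euclidean metric, as in \cite{source}, is one way of making that choice. By Corollary~\ref{cor:sym}(b), no choice avoids fixing the relative units of the variables.

\subsection{The role of locality}
Locality cannot be removed from Theorem~\ref{thm:rigid}. Scale $-\nabla^2 f$ to determinant one at each global maximum, add these matrices, and run the gradient flow for the resulting inner product. This rule satisfies (A1) and commutes with every invertible affine map.

\subsection{What is left open}
We have no explicit test of completeness for fields that are merely continuous, or for the borderline cases of Theorem~\ref{thm:slutsky}. We do not classify rules that violate (A3) or (A4). The proof of Theorem~\ref{thm:rigid} uses $d \ge 3$ to keep segments from crossing. It also uses perturbations that are small in $C^2$ but not in $C^3$. We do not know whether that theorem holds in the plane, or for rules defined only on smoother densities.

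\section{Technical details}
\label{sec:proofs}

\subsection{Preliminaries}

It is convenient to apply a rule to functions of either sign. A {\em landscape} is a nonconstant $C^2$ function $u$ on $\R^d$ such that, for each $t > \inf u$, the set $\{u \ge t\}$ is compact and contains no degenerate critical point. Then $(u-t)_+^3 \in \cF$ for $\inf u < t < \max u$. By (A1), the clusters of these densities increase as $t$ decreases, and we define $\cA_u(m)$ as their union. This agrees with the original definition on $\cF$. Whichever of (A3)--(A5) hold, and any symmetry of the rule, carry over to landscapes. From (A1) and (A2) we get the following, for levels $t$ above the infima of the landscapes involved.

\begin{itemize}
\item[(F1)] Composing $u$ with an increasing $C^2$ diffeomorphism of $\R$ does not change its clusters.
\item[(F2)] If $\{u>t\} = \{v>t\}$ and $u=v$ on that set, their clusters have the same traces on it.
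\item[(F3)] If $u(m)>t$ and $v = u$ near the closure of $\cA_u(m) \cap \{u>t\}$, then $\cA_v(m) \cap \{v>t\} = \cA_u(m) \cap \{u>t\}$.
\end{itemize}

The clusters of the finitely many modes above level $t$ are dense in $\{u>t\}$, so no other cluster meets that set. Hence the closed clusters form a locally finite cover of $\{u > \inf u\}$. A point of this set is interior to a closed cluster if and only if it lies in no other closed cluster.

We also use a standard fact.
\begin{itemize}
\item[(F4)] If the degenerate critical points of a $C^2$ function form a compact subset of an open set $U$, they can be removed by an arbitrarily $C^2$-small perturbation supported in $U$.
\end{itemize}
Indeed, subtract $\chi \ip{a}{\cdot}$, where $\chi$ is a cutoff equal to $1$ near that compact set and $a$ is a small regular value of the gradient, which exists by Sard's theorem.

\begin{lemma}\label{lem:lines}
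Let $V$ be any field. Every $V$-line converges to a critical point, and a nonconstant one contains no critical point. Basins are open and connected, contain the $V$-lines that start in them, and have the property in (A5).
\end{lemma}

\begin{proof}
Along \eqref{ode}, $f$ increases at rate $\|\nabla f\|^2$. So the line stays in a compact set, and $\nabla f(\gamma)$, being Lipschitz in time and square integrable, tends to $0$. Critical points are isolated, so $\gamma$ converges. Near a critical point the speed is at most a constant times the distance to it, so it is neither reached nor left in finite time. Lines can be concatenated, so a line that starts in a basin stays in it. This gives connectedness.

Let $x \in \cB^V_f(m)$, and let $E$ be as in (A5). Let $U \ni m$ be a component of some $\{f>t\}$ whose closure misses $E$ and contains no other critical point. A line that enters $U$ converges to $m$. If the property in (A5) failed, there would be $x_k \to x$, densities $g_k \to f$ in $C^1$, and $V$-lines of $g_k$ from $x_k$ that avoid $U$. By the Arzel\`a--Ascoli theorem, a subsequence would converge to a $V$-line of $f$ from $x$ that avoids $U$, a contradiction. Openness is the case $E = \emptyset$.
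\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

Until Section~\ref{sec:converse}, fix a rule that satisfies (A1)--(A5). Applying (A4) to nearby points of the open cluster gives the following.
\begin{itemize}
\item[(F5)] If $x$ lies in a closed cluster $K$ of $u$ and $\|\nabla u\| \ge \nu > 0$ on $B(x, 2L\tau/\nu)$, then $K$ contains a point at level $u(x)+\tau$ within distance $L\tau/\nu$ of $x$.
\end{itemize}

\subsubsection{Affine regions}
Let $p$ be a unit vector. Say that a vector $e$ with $\ip pe = 1$ is {\em invariant for $p$} if the following holds for every landscape $u$ and every $\lambda > 0$: when $\nabla u = p$ near a segment $[x, x+\lambda e]$, every closed cluster that contains $x$ contains $x + \lambda e$.

\begin{lemma}\label{lem:affine}
For each unit $p$ there is exactly one invariant vector $V(p)$. It satisfies $\|V(p)\| \le L$ and depends continuously on $p$.
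\end{lemma}

\begin{proof}
Use orthonormal coordinates $x = (y,s)$ with $s = \ell(x) := \ip px$.

{\em A wall of modes.} Let $\psi$ be a smooth function on $\R$ with nondegenerate critical points, with $\psi(s) = s$ outside $(0,1)$ and $\psi(1/2) = -1$. Let $\alpha$ be smooth, $C^1$-small, supported in $(0,1)$, and equal to a nonzero constant near the critical points of $\psi$. Then
\[
P(y,s) := \psi(s) + \alpha(s) \textstyle\sum_j \cos 2\pi y_j
\]
has nondegenerate critical points and is negative on $\{s = 1/2\}$. By periodicity, $\|\nabla P\|$ is bounded below outside small, uniformly separated balls around the critical points. A climbing path on which $P$ rises by $\tau$ therefore has length $O(\tau)$ outside these balls, and visits $O(1+\tau)$ of them. For $P_\eps := \eps P(\cdot/\eps)$, it follows that
\begin{equation}\label{diam}
\text{a climbing path on which $P_\eps$ rises by $\tau$ has diameter at most $C(\eps+\tau)$.}
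\end{equation}
The constants $C, C_1, C_2$ depend only on $P$ and $L$. Note that $P_\eps = \ell$ outside the slab $S := \{0 \le s \le \eps\}$, and $|P_\eps| \le C\eps$ on $S$.

{\em A long cluster with a small head.} Fix $\tau > 2\eps$. By (F4), there is a landscape $u$ that equals $P_\eps$ on a ball around the origin, which we take as large as needed. Pick a point $z$ within $\eps$ of $-\tau p$ that lies in some cluster $\cA_u(m)$. The climbing path from $z$ reaches $\{s=0\}$ at level $0$. After that it can cross neither $\{s=0\}$ nor $\{s = \eps/2\}$. Hence
\[
m \in S, \qquad \|m - z\| \le L\tau + C\eps.
\]
Let $W$ be the closure of $\cA_u(m) \cap \{u > -2\tau\}$. Following climbing paths backward from $m$ and using \eqref{diam}, we find
\begin{equation}\label{head}
W \subset B(m, C\tau), \qquad W \cap S \subset B(m, C_1\eps).
\end{equation}
Cutting off $P_\eps - \ell$ and applying (F4), we obtain $\beta$ supported in $B(m, 2C_1\eps)$ such that $\ell + \beta$ has nondegenerate critical points and equals $u$ near $W$.

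{\em Existence.} Let $v$ be a landscape equal to $\ell$ on $B(z, C_2\tau)$, with $C_2$ large, and let $K \ni z$ be a closed cluster of $v$. By (F3), $z \in \cA_{v+\beta}(m)$. If $K$ missed $\bar B(m, 2C_1\eps)$, then, by (F3) again, it would be a closed cluster of $v+\beta$ with a mode other than $m$. This is impossible, since it contains $z$.

By (A3) and (F1), whenever a landscape has gradient $p$ on $B(x, C_2\tau)$, every closed cluster containing $x$ therefore comes within $2C_1\eps$ of $x + m - z$. Let $e_\tau$ be a limit point of $m-z$ as $\eps \to 0$. Then $\ip{p}{e_\tau} = \tau$ and $\|e_\tau\| \le L\tau$, and every such closed cluster contains $x + e_\tau$. Let $V(p)$ be a limit point of $e_\tau/\tau$ as $\tau \to 0$. Repeating the step $\lfloor \lambda/\tau \rfloor$ times and passing to the limit shows that $V(p)$ is invariant.

{\em Uniqueness.} If $e$ is invariant, the ray from $z$ in direction $e$ meets $\{s=0\}$ at a point of $W \cap S$. By \eqref{head}, two invariant vectors differ by at most $2C_1\eps/(\tau-\eps)$, and $\eps$ is arbitrary.

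{\em Continuity.} Suppose that $p_k \to p$ and $V(p_k) \to e$. It suffices to show that $e$ is invariant for $p$. If it is not, there are a landscape $u$ with gradient $p$ near $[x, x+\lambda e]$ and a closed cluster that contains $x$ but not $x+\lambda e$. Moving $x$ slightly, we may assume that $x \in \cA_u(m)$ and $x + \lambda e \in \cA_u(m')$ with $m' \ne m$. Let $u_k := u + \chi\ip{p_k - p}{\cdot}$, where $\chi$ is a cutoff equal to $1$ near the segment and supported where $\nabla u = p$. By (A5), for large $k$ we have $x \in \cA_{u_k}(m)$ and $x + \lambda V(p_k) \in \cA_{u_k}(m')$. This contradicts the invariance of $V(p_k)$.
\end{proof}

Extend $V$ to a field by homogeneity. By (F1), invariance along $V(p)$ also holds when, near the segment, $u = \varphi(\ip p\cdot)$ for a $C^2$ function $\varphi$ with $\varphi' > 0$.

\subsubsection{Following a line}

\begin{lemma}\label{lem:track}
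Let $\gamma$ be a nonconstant $V$-line of $f \in \cF$, and let $T, \eta > 0$. There is $g \in \cF$, equal to $f$ outside the $\eta$-neighborhood of $\gamma([0,T])$ and with $\|g-f\|_{C^1} \le \eta$, such that every closed cluster of $g$ containing $\gamma(0)$ meets $B(\gamma(T), \eta)$.
\end{lemma}

\begin{proof}
Let $2\nu > 0$ be a lower bound for $\|\nabla f\|$ near $\gamma([0,T])$, and put $M := (1+L)(1+2L/\nu)$. For a large integer $k$, define
\[
h := T/k, \qquad p_i := \nabla f(\gamma(ih)), \qquad x_0 := \gamma(0), \qquad x_{i+1} := x_i + hV(p_i).
\]
The $x_i$ are Riemann sums, so $\max_{i \le k} \|x_i - \gamma(ih)\| \to 0$ as $k \to \infty$. With $D_i := B(x_i, 2h\|V(p_i)\|)$, this gives $\omega := \max_i \sup_{D_i} \|\nabla f - p_i\| \to 0$. Take $k$ so large that $2M\omega \le 1$ and that $f$ increases on $D_i$ in the direction $V(p_i)$, at a rate bounded below. The levels $t_i := f(x_i)$ then increase.

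Let $\pi_i$ be the projection onto the line $x_i + \R V(p_i)$ parallel to the hyperplane orthogonal to $p_i$, and let $\rho_i(z) := \|z - \pi_i z\|$. Near $[x_i, x_{i+1}]$,
\begin{equation}\label{flatten}
|f \circ \pi_i - f| \le \omega\rho_i, \qquad \|\nabla(f\circ\pi_i - f)\| \le C\omega,
\end{equation}
with $C$ independent of $k$. Let $r_i := M_1^i r_0$, where the constant $M_1 \ge 1$ is fixed below and $r_0$ is so small that $r_k$ is negligible compared with $h$. Taking products of a function of $f$ and a function of $\rho_i$, choose cutoffs $\chi_i$ with $\|\nabla\chi_i\| \le C/r_i$, supported in $D_i \cap \{t_i < f < t_{i+1},\ \rho_i < 2Mr_i\}$, and equal to $1$ near the tube
\[
Z_i := D_i \cap \{t_i + r_i \le f \le t_{i+1} - r_i,\ \rho_i \le Mr_i\}.
\]
Set $g := f + \sum_{i<k} \chi_i\,(f\circ\pi_i - f)$. The supports are disjoint. By \eqref{flatten}, the $i$th term is at most $r_i$ in absolute value, and $\|g-f\|_{C^1} = O(\omega)$. For large $k$, therefore, $g \in \cF$ and $\|\nabla g\| \ge \nu$ near the curve.

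Let $K \ni x_0$ be a closed cluster of $g$. We show by induction that $K$ has a point within $r_i$ of $x_i$ at which $g = t_i$. Given such a point, (F5) provides $z \in K$ with $g(z) = t_i + 2r_i$ and $\|z - x_i\| \le (1+2L/\nu)r_i$. Hence $z \in Z_i$. Near $Z_i$, the function $g = f\circ\pi_i$ is an increasing function of $\ip{p_i}{\cdot}$. Moving along $V(p_i)$ does not change $\rho_i$. So Lemma~\ref{lem:affine} lets us move within $K \cap Z_i$ until $f = t_{i+1} - r_i$.

We are then within $O(r_i)$ of $x_{i+1}$, and $t_{i+1} - 2r_i \le g \le t_{i+1}$. Another use of (F5) gives a point of $K$ with $g = t_{i+1}$, within $M_1 r_i$ of $x_{i+1}$, for a constant $M_1$ that does not depend on the radii. This completes the induction, and the case $i=k$ proves the lemma.
\end{proof}

\subsubsection{Clusters lie in basins}
Let $x \in \cA_f(m)$, and suppose that some $V$-line $\gamma$ from $x$ converges to a critical point $z \ne m$. Let $E \subset \{f>0\}\setminus\{m\}$ be a compact neighborhood of the closure of the line, and take $\eta$ from (A5). We dig a moat around $z$ that does not touch the line.

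For small $r$, there is $\eps \in (0, r^2)$ such that $f \le f(z) - 3\eps$ at all points of the line in the shell $\{r \le \|\cdot - z\| \le 3r\}$. Let $\theta$ be smooth and zero on $(-\infty, f(z) - 2\eps]$, with $0 \le \theta' \le 1$ and $t - \theta(t) < f(z) - \eps$ for all $t$. Let $\chi$ be a cutoff supported in the shell and equal to $1$ on $\partial B(z,2r)$, with $\|\nabla\chi\| \le 2/r$. On the shell, $\theta(f) = O(r^2)$ and $\nabla f = O(r)$. So $f_1 := f - \chi\,\theta(f)$ is within $O(r)$ of $f$ in $C^1$. It equals $f$ near the closure of the line, and it is less than $f(z)-\eps$ on $\partial B(z,2r)$. By (F4), we may assume that $f_1 \in \cF$.

Choose $T$ with $\gamma(T) \in B(z,r)$ and $f(\gamma(T)) > f(z)-\eps$. Apply Lemma~\ref{lem:track} to $f_1$, with a small tolerance, to get $g$. (If $\gamma$ is constant, take $g = f_1$.) For small $r$, (A5) gives $x \in \cA_g(m)$. Hence $\cA_g(m)$ has a point in $B(z,r)$ at which $g > f(z) - \eps$. Its climbing path cannot cross $\partial B(z,2r)$, and so cannot reach $m$. This is a contradiction.

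Thus $\cA_f(m) \subset \cB_f^V(m)$, and $V$ is complete. The basin is open and meets no other cluster, so it lies in $\overline{\cA_f(m)}$. If another field $V'$ has the same property, the closed clusters are the closures of its basins. Then $V'(p)$ is invariant for each unit $p$, and $V' = V$ by Lemma~\ref{lem:affine}. This proves (a).

\subsubsection{The converse}
\label{sec:converse}
Let $V$ be complete. By Lemma~\ref{lem:lines}, its basins form a rule that satisfies (A5). Replacing $f$ with $\phi\circ f$ only changes the speed of the lines, which gives (A1), and (A3) is clear. The lines, parameterized by level, give (A4) with $L = \max_{\|p\|=1}\|V(p)\|$.

For (A2), let $g = f$ near the closure of $\cB := \cB_f^V(m)$. A line of $g$ from a point of $\cB$ is a line of $f$ up to and including its exit time from $\cB$, so it never exits. Hence $\cB \subset \cB_g^V(m)$. The latter set is connected, so it remains to show that it contains no $x \in \partial\cB$.

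Suppose it does. The lines of $g$ from $x$, together with $m$, form a compact subset of $\cB^V_g(m)$ by the Arzel\`a--Ascoli theorem. Let $z$ be a highest point of $\partial\cB$ in this set. It is not a critical point. Some line of $f$ from $z$ stays outside $\cB$, because $z \notin \cB$. Some line of $f$ from $z$ stays in $\overline\cB$, being a limit of lines in $\cB$. By Kneser's theorem \cite[Ch~II, Th~4.1]{hartman}, the set of points reached at a given small time by solutions from $z$ is connected, so it meets $\partial\cB$. Since $f=g$ near $z$, this contradicts the choice of $z$. \qed

\subsection{Proof of Theorem~\ref{thm:slutsky}}

\subsubsection{Positive definite forms}
A $C^1$ field is Lipschitz, so its lines are unique. For $(p,q) \ne (0,0)$ and $\Lambda > 0$, put
\[
\alpha := \ip{V(p)}{p-q}, \qquad \beta := \ip{V(q)}{q-p}, \qquad R := \|p\|+\|q\|,
\]
and define the speeds $a := 1 + \Lambda\alpha_+/R^2$ and $b := 1 + \Lambda\beta_+/R^2$. They are bounded, and $\|aV(p) - bV(q)\| \le C_\Lambda\|p-q\|$. We claim that, for some $\Lambda$ and some $c>0$,
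\begin{equation}\label{mono}
\ip{aV(p) - bV(q)}{p-q} = \alpha + \beta + \Lambda(\alpha_+^2 + \beta_+^2)/R^2 \ge c\|p-q\|^2.
\end{equation}

First, $\max(\alpha,\beta) > 0$ when $p \ne q$. If the segment $[q,p]$ contains $0$, this follows from $\alpha+\beta = \|p-q\|^2$. Otherwise, the function $\lambda \mapsto \ip{V(q + \lambda(p-q))}{p-q}$ has a positive derivative at each of its zeros, and goes from $-\beta$ to $\alpha$ on $[0,1]$. So $\beta \le 0$ implies $\alpha>0$.

Now suppose that \eqref{mono} fails for $\Lambda = k$ and $c = 1/k$ at $(p_k,q_k)$, normalized so that $R=1$. Since $|\alpha+\beta| \le C\|p-q\|^2$, both $\alpha_+$ and $\beta_+$ are $o(\|p_k-q_k\|)$. By the previous paragraph, along a subsequence, $p_k$ and $q_k$ have a common limit $p \ne 0$, and $(p_k - q_k)/\|p_k-q_k\|$ has a limit $n$. Then $\ip{V(p)}{n} = 0$ and $\ip{DV(p)n}{n} \le 0$, against the hypothesis. This proves \eqref{mono}.

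Take a critical point of $f$ in $\{f>0\}$ that is not a mode, and let $H$ be the Hessian there. Let $\Sigma$ be the closed set of points whose lines stay in a small closed ball around it, and hence converge to it. Starting from two points of $\Sigma$, solve $\dot x = aV(p)$ and $\dot x' = bV(q)$, with $p = \nabla f(x)$ and $q = \nabla f(x')$. Both points follow their $V$-lines, with speed factors at least $1$, so $x - x' \to 0$.

If the ball is small, $\|H(x-x') - (p-q)\| \le (c/C_\Lambda)\|p-q\|$. By \eqref{mono}, $\ip{H(x-x')}{x-x'}$ is then nondecreasing in time, so it was nonpositive at the start. Thus a straight line parallel to an eigenvector of $H$ with positive eigenvalue meets $\Sigma$ at most once, and $\Sigma$ is null. The complement of the basins in $\{f>0\}$ is a countable union of images of such sets under the backward flow, which is locally Lipschitz. It is therefore null too.

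\subsubsection{A saddle that attracts an open set}
We need the following fact, whose proof is the argument of Fisher and Fuller \cite{fisher}. Call a matrix stable if all its eigenvalues have negative real part.

{\em If $J$ is invertible and $n^\top Jn < 0$ for some $n$, there is a symmetric matrix $S$ with a positive eigenvalue such that $SJ$ is stable.}

We use induction on the size, taking $S=1$ in size one. For a unit vector $w$, the compression $J'$ of $J$ to the hyperplane orthogonal to $w$ has determinant $(w^\top J^{-1}w)\det J$. This quadratic form in $w$ is nonzero in the direction $Jn$, and hence on a dense set. Choose $w$ in that set and almost orthogonal to $n$. Then $J'$ satisfies the hypothesis, and we get $S'$ by induction. Let $S := S' \oplus \eps$. For small $|\eps|$, the eigenvalues of $SJ$ are close to those of $S'J'$, together with one small real eigenvalue. Since $\det(SJ) = \eps\det S'\det J$, one choice of the sign of $\eps$ makes that eigenvalue negative.

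Now let $p$ be as in (b). Choose linear coordinates $(y,s)$ in which $s = \ip px$ and $V(p)$ lies along the $s$-axis, and write gradients in the dual coordinates, so that $p = (0,1)$. For small $\xi$, the vector $V(\xi,1)$ is a positive multiple of $(\Psi(\xi),1)$, where $\Psi$ is $C^1$ and $\Psi(0)=0$. Let $J := D\Psi(0)$. The Slutsky form at $p$ is a positive multiple of $\xi^\top J\xi$. Since $DV(p)p = V(p)$, the matrix $J$ is invertible exactly when $DV(p)$ is.

Take $S$ as above. By (F4), there is a landscape equal to $\frac12 My^\top Sy - \frac12 s^2$ near the origin, and truncating it gives a density with the same lines there. The origin is not a mode. For $s<0$, the gradient is $|s|(\xi,1)$ with $\xi = MSy/|s|$. In the time $\tau = -\log|s|$, the $V$-lines satisfy
\[
d\xi/d\tau = \xi + MS\Psi(\xi).
\]
For large $M$, the equilibrium $\xi=0$ is asymptotically stable. So an open set of points converges to the origin, and $V$ is not complete.

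For the last statement, note that the condition in (a) is open. If it fails at $p$, a $C^1$-small change of $\Psi$ replaces $J$ with $J - \eps I$, and (b) applies for small $\eps>0$. \qed

\subsection{Proof of Corollary~\ref{cor:sym}}
Conjugating the rule by a linear map $T$ replaces its field with the normalization of $q \mapsto TV(T^\top q)$. By Theorem~\ref{thm:flow}, $T \in \mathcal G$ if and only if $V(T^{-\top}p)$ is a positive multiple of $TV(p)$ for all $p \ne 0$. This gives (a). It also gives (c): $V$ then commutes with rotations, and for $d \ge 3$ the only vectors fixed by all rotations fixing $p$ are the multiples of $p$.

For (b), the bound $\|V(q)\| \le L\|q\|$ yields $\|TV(p)\|\,\|T^{-\top}p\| \le L\|p\|^2$ for $T \in \mathcal G$. Suppose that $\|T_k\|\,\|T_k^{-1}\| \to \infty$ for a sequence in $\mathcal G$. Along a subsequence, $T_k/\|T_k\| \to S \ne 0$ and $T_k^{-\top}/\|T_k^{-1}\| \to S' \ne 0$. Then $SV(p) = 0$ whenever $S'p \ne 0$, and hence for all $p$ by continuity. This contradicts $\ip{V(p)}{p} > 0$ for $p \ne 0$ in the range of $S^\top$. So the elements of $\mathcal G$ with determinant $\pm1$ form a bounded group, and such a group preserves an inner product. \qed

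\subsection{Proof of Theorem~\ref{thm:rigid}}

We now assume only (A1), (A2) and invariance under similarities. Write $x = (y,s) \in \R^{d-1}\times\R$ and $\ell(x) := s$, call the $s$-axis vertical, and let $|y|$ be the sup norm.

\subsubsection{Mirrors and cells}

\begin{lemma}\label{lem:mirror}
Suppose that a landscape $u$ tends to $-\infty$ at infinity and, near a hyperplane containing no mode, is symmetric about that hyperplane. Then no cluster meets the hyperplane.
\end{lemma}

\begin{proof}
Keep $u$ on one side and extend it by reflection. A cluster of the extension that met the hyperplane would meet its own mirror image, and so equal it. Its mode would then lie on the hyperplane. Hence each cluster, being connected, lies on one side. By (F3), those on the side we kept are clusters of $u$. Repeating this for the other side accounts for all the modes of $u$.
\end{proof}

We next build a landscape whose clusters are known. Choose smooth functions as follows.
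\begin{itemize}
\item $\psi$ is symmetric about $3$, with $\psi(s)=s$ for $s \le 1$ and $\psi(3) \ge 1$. Its only critical points are $2$, $3$ and $4$, and they are nondegenerate.
\item $\alpha$ is nondecreasing, equal to $0$ for $s \le 1/2$ and to $1$ for $s \ge 1$.
\item $h(r) := 1+\cos\pi r$. For an even integer $N$, the even function $\omega$ vanishes on $[-N,N]$, while $h - \omega$ has negative derivative on $(N,\infty)$ and tends to $-\infty$.
\end{itemize}
Define
\[
G(y,s) := \psi(s) + \textstyle\sum_j \big(\alpha(s)h(y_j) - \omega(y_j)\big).
\]
This is a landscape, since $\partial_s G \ge 1$ for $s \le 1$, while for $s \ge 1$ it is a sum of Morse functions of one variable. We always take $N$ so large that the regions under discussion lie in $\{|y| < N\}$. There, $G = \ell$ for $s \le 1/2$.

The {\em walls} are the hyperplanes $\{s=3\}$ and $\{y_j = i\}$, with $i$ odd and $|i|<N$. Lemma~\ref{lem:mirror} applies to each of them. They bound {\em cells} $\{|y-c| < 1,\ s<3\}$, where $c \in (2\mathbb Z)^{d-1}$. A cell contains exactly one mode, $(c,2)$, so its closure is a closed cluster. Let $Q_0$ be the cell with $c=0$. By a cutoff and (F4), there is $\beta$ supported in $\{|y| \le 2,\ 1/4 \le s \le 4\}$ such that $\ell+\beta$ has nondegenerate critical points and equals $G$ near $\overline{Q_0}$.

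A {\em ripple} is a $C^2$ function $w$ with compact support in $\{s<0\}$ and $\|\nabla w\|_\infty \le 1/2$. The landscape $G+w$ has the same modes as $G$, so we may speak of the cluster of a cell. By (F2), the clusters are unchanged above level $0$. By Lemma~\ref{lem:mirror}, no cluster meets a wall that misses the support of $w$.

\subsubsection{Transport of labels}
Say that a function $g$ {\em leads $x$ to $x'$ through} a compact set $Z \ni x,x'$ if, for every landscape equal to $g$ near $Z$, every closed cluster containing $x$ contains $x'$. This relation is transitive, through the union of the sets. It is preserved by similarities and by increasing affine changes of the values. If $x'$ is interior to a closed cluster of such a landscape, then so is $x$.

\begin{lemma}\label{lem:lead}
(a) If $g = \varphi(\ip e\cdot)$ near a segment $[x, x+\lambda e]$, with $\lambda > 0$ and $\varphi'>0$, then $g$ leads $x$ to $x+\lambda e$ through the segment.

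(b) Let $w$ be a ripple supported in the interior of $Z = [-R,R]^{d-1}\times[-R,0]$, and let $g = \ell+w$. For a dense set of $x \in Z$, the function $g$ leads $x$ to a point of the top face through $Z \cap \{g \ge g(x)\}$.
\end{lemma}

\begin{proof}
(b) For $\eps = 1/k$, let $u_\eps := \eps G(\cdot/\eps) + w$. By Baire's theorem, a dense set of interior points $x$ of $Z$ lie in a cluster $W_\eps$ of $u_\eps$ for every $k$. The rescaled walls that miss $Z$ confine $W_\eps$ to $\{|y| < R+2\eps,\ s < 3\eps\}$. So it is the cluster of a rescaled cell, with axis $\{y = y_\eps\}$ say, and its part in $\{s>0\}$ lies in that cell. Let $x'$ be a limit point of $(y_\eps,0)$.

Let $u$ be a landscape equal to $g$ near $Z \cap \{g \ge g(x)\}$, and let $K \ni x$ be a closed cluster of $u$. Add to $u$ the bump $\eps\beta\big((\cdot - (y_\eps,0))/\eps\big)$. For small $\eps$, the result is a landscape that equals $u_\eps$ near the closure of $W_\eps \cap \{u_\eps > g(x)-\eps\}$. By (F3), $x$ is interior to the closed cluster of a mode of the bump. If $K$ missed the support of the bump, it would be another closed cluster of this landscape containing $x$, which is impossible. So $K$ comes within $O(\eps)$ of $(y_\eps,0)$, and $x' \in K$.

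(a) By symmetry and (F1), we may assume that $g=\ell$ and that the segment is vertical with top end at the origin. Argue in the same way with $w=0$, using that $x$ is interior to the closed cluster $\eps\overline{Q_0}$.
\end{proof}

\subsubsection{A stray point}
From now on, suppose that the rule is not equivalent to the gradient flow rule. For a ripple $w$, call a point of $\{|y|<3,\ s<3\}$ {\em stray} if it lies in the cluster of a cell $Q$ for $G+w$, at horizontal sup-distance more than $1/2$ from $Q$. Stray points form an open set that misses $\{s>0\}$, so they have $s<0$.

\begin{lemma}\label{lem:stray}
There is $a>3$ with the following property. There are ripples of arbitrarily small $C^2$ norm, supported in $\{|y|<3,\ -a-3<s<0\}$, that have a stray point in this box.
\end{lemma}

\begin{proof}
If every closed cluster were forward invariant under the gradient flow, it could meet only the basin of its own mode. Clusters and basins are both dense, so they would have the same closures. Hence some closed cluster $K$ of some $f$ is not invariant.

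The theorem of Bony and Brezis \cite{bony, brezis} says that a closed set $K$ is forward invariant under a locally Lipschitz vector field $X$ if $\ip{X(z)}{n} \le 0$ whenever $z \in K$ and $B(z+n,\|n\|)$ misses $K$. So there are such $z$ and $n$ with $\ip{\nabla f(z)}{n} > 0$. Rotate so that $\nabla f(z)$ points up. Let $z_0 := (0,-a)$, with $a$ so large that $\ip{n}{x - z_0} > 0$ on $H := \{|y| \le 3,\ -2 \le s \le 5\}$. The landscapes
\[
f_\eps(x) := -a + \frac{f(z + \eps(x-z_0)) - f(z)}{\eps\|\nabla f(z)\|}
\]
converge to $\ell$ in $C^2$ on compact sets. For small $\eps$, $f_\eps$ has a closed cluster $K_\eps$ that contains $z_0$ and misses $H$.

Let $\theta$ be a cutoff supported in $H$ and equal to $1$ on $\{|y| \le 2,\ -1 \le s \le 4\}$. Let $\chi$ be a cutoff supported in the box of the statement and equal to $1$ on $\{|y| \le 2,\ -a-2 \le s \le -1\}$. Set
\[
v := \ell + (1-\theta)(f_\eps - \ell) + \beta, \qquad w := \chi\,(1-\theta)(f_\eps-\ell).
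\]
Then $\|w\|_{C^2} \to 0$, and for small $\eps$ the function $v$ is a landscape equal to $f_\eps$ near $K_\eps$.

Suppose the box contains no stray point. Let $W$ be the cluster of $Q_0$ for $G+w$. No cluster crosses the walls that bound $\{|y|<3,\ s<3\}$. It follows that $z_0$ is interior to $\overline W$, and that $W \subset \{|y| \le 3/2\}$. Hence $v = G+w$ near the closure of $W \cap \{G+w > -a-1\}$. By (F3), $z_0$ is interior to the closed cluster of $v$ with mode $(0,2)$, and it also belongs to a different one, $K_\eps$. This is a contradiction.
\end{proof}

\subsubsection{Steering}

\begin{lemma}\label{lem:bend}
Let $R := a+8$ and $Z := [-R,R]^{d-1}\times[-R,0]$. There are ripples $w$ of arbitrarily small $C^2$ norm, supported in the interior of $Z$, such that $\ell+w$ leads a point of the bottom face through $Z$ to a point of the top face at horizontal distance at least $1/4$.
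\end{lemma}

\begin{proof}
Take a ripple $w$ of norm $\eta$, a stray point $x$ and its cell $Q$ from Lemma~\ref{lem:stray}, and let $u := G+w$. Let $\lambda$ be the affine function tangent to $u$ at $x$, and $e := \nabla\lambda/\|\nabla\lambda\|$. Implied constants below do not depend on $\eta$. The task is to connect $x$ to the bottom face without losing its label.

{\em Step 1: an affine region below $x$.} Choose $r$ such that $\bar B(x,r)$ lies in the cluster of $Q$ and in $\{s<0\}$. Multiply $u-\lambda$ by a cutoff at scale $r$ that vanishes on $B(x,r/2)$ and equals $1$ outside $B(x,r)$. Then multiply it by $1 - \theta(\cdot - x)$, where $\theta$ is smooth off the origin, supported in $\{\|y\| \le -s \le 2\}$, and equal to $1$ on $\{2\|y\| \le -s \le 1\}$, with $j$th derivatives $O(\|\cdot\|^{-j})$. In the affected region, the $j$th derivatives of $u-\lambda$ are $O(\eta\|\cdot - x\|^{2-j})$ for $j \le 2$. So, after adding $\lambda$ back, we have $G+w_1$ with $\|w_1\|_{C^2} = O(\eta)$, whatever $r$ is.

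By (F3), the first change leaves all the other clusters as they were. By (F2), the second has no effect near $x$, because it alters only values that lie below $u(x)$ by a positive margin. So $x$ is interior to the closed cluster $K$ of $Q$ for $G+w_1$. By Lemma~\ref{lem:lead}(a), so is $x - e/2$.

Let $g_1 := \ell+w_1$. By Lemma~\ref{lem:lead}(b), there is $x_1 \in K$ within $\eta$ of $x - e/2$ that $g_1$ leads to a point $x_0$ of the top face, through $Z_1 := Z \cap \{g_1 \ge g_1(x_1)\}$. Then $x_0 \in K$. The point at height $1/4$ above $x_0$ is also in $K$, by Lemma~\ref{lem:lead}(a), and hence in $\overline Q$. So $x_0$ and $x_1$ are at horizontal distance at least $1/2 - O(\eta)$. Moreover, $g_1 = \lambda$ on $B(x_1,1/10)$.

{\em Step 2: making the gradient vertical again.} Let $O$ be an orthogonal map that exchanges $e$ and the upward unit vector. Let $\Theta(z) := x_1 + \kappa O(z - x_0)$, where $\kappa>0$ is a constant so small that $\Theta Z \subset B(x_1,1/20)$. Put
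\[
g_2 := g_1 + \kappa\|\nabla\lambda\|\, w_1\circ\Theta^{-1}.
\]
The added term is supported where $g_1 = \lambda < g_1(x_1)$, so $g_2 = g_1$ near $Z_1$. Also, $g_2\circ\Theta = \lambda(x_1) + \kappa\|\nabla\lambda\|\,g_1$ near $Z$. Hence $g_2$ leads $x_2 := \Theta x_1$ to $x_1$, and from there to $x_0$, through a subset of $Z \cap \{g_2 \ge g_2(x_2)\}$. On $B(x_2,\kappa/10)$, it equals an affine function $\lambda_2$ whose gradient is parallel to $Oe$, which is vertical. Both $g_2$ and $\lambda_2$ are within $O(\eta)$ of $\ell$ in $C^2(Z)$.

{\em Step 3: reaching the bottom.} Let $\varphi$ be a function of $s$ alone, within $O(\eta)$ of $\ell$ in $C^2(Z)$, equal to $\lambda_2$ for $s \ge 1-R$ and to $\ell$ for $s \le 1/2-R$. Let $\Gamma$ be the vertical segment from the bottom face to $x_2$. Replace $g_2$ with $(1-\chi)g_2 + \chi\varphi$, where the cutoff $\chi$ equals $1$ near $\Gamma\setminus B(x_2,\kappa/20)$ and is supported within $\kappa/100$ of this set. This changes $g_2$ by $O(\eta)$ in $C^2$, and for small $\eta$ not at all near $\{g_2 \ge g_2(x_2)\}$. The new function equals $\varphi$ near $\Gamma$. So it leads the foot of $\Gamma$ to $x_2$, and then to $x_0$. The horizontal distance covered is at least $1/2 - 1/20 - O(\eta)$.
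\end{proof}

\begin{lemma}\label{lem:steer}
Let $\delta := 1/(4R)$. Let $x'$ be higher than $x$, at a horizontal distance of at most $\delta$ times their difference in height. For every $\eta>0$ there is a function $w$ with the following properties: $\|w\|_{C^2} \le \eta$; its support lies within $\eta$ of $[x,x']$ and strictly between the two heights; and $\ell+w$ leads $x$ to a point of $B(x',\eta)$ through the closed $\eta$-neighborhood of $[x,x']$.
\end{lemma}

\begin{proof}
Divide the difference in height into steps of size $\eps$. Stack similar copies of the construction in Lemma~\ref{lem:bend}, each of height $\eps$, the first starting at $x$ and each later one starting where the previous one ends. Each copy gives a horizontal displacement of length between $\delta\eps$ and $2\sqrt d\,\eps$. Rotate it so that this displacement is directed at the point of $[x,x']$ at the next height. By induction, every endpoint is within $2\sqrt d\,\eps$ of the point of the segment at its own height. The supports lie in disjoint open slabs. It remains to take $\eps$ small, and then the norm of the ripple small compared with $\eps\eta$.
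\end{proof}

\subsubsection{Conclusion}
Let $D := (-1,3)\times(-1,1)^{d-2}$. This box is the cross-section of two adjacent cells, whose clusters we call red and blue. A point is red if it is interior to the red closed cluster, and likewise for blue. Fix $r_0 > \operatorname{diam} D$, and let
\[
r_n := 2^{-n}r_0, \qquad s_0 := 0, \qquad s_{n+1} := s_n - r_n/\delta, \qquad s_\infty := \lim_n s_n > -\infty.
\]
We construct ripples $w_n$, supported in $\{s_n < s < s_{n-1}\}$ and with $\|w_n\|_{C^2} \le 2^{-n-1}$, such that for $G + w_1 + \dots + w_n$,
\begin{equation}\label{dense}
\text{each point of $D\times\{s_n\}$ is at distance less than $r_n$ from a red and a blue point of $D\times\{s_n\}$.}
\end{equation}

This holds for $n=0$. Assume it holds for $n$. Choose two disjoint finite subsets of $D\times\{s_{n+1}\}$, one for each color, such that each comes closer than $r_{n+1}$ to every point of $D\times\{s_{n+1}\}$. Join each chosen point by a segment to a point of its intended color in $D\times\{s_n\}$, at horizontal distance less than $r_n$.

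The admissible upper endpoints form an open subset of a hyperplane. Two segments can meet only if the difference of their upper endpoints is a multiple of the difference of their lower endpoints. Since $d-1 \ge 2$, we can choose the upper endpoints one at a time so that the segments are disjoint.

Apply Lemma~\ref{lem:steer} to each segment, with $\eta$ small, and add the resulting functions. Extend the sum to the $3^{d-1}-1$ boxes adjacent to $D$ by reflection in the faces of $D$. This defines $w_{n+1}$. By (F2), colors near height $s_n$ are unchanged. So each chosen point is led to a point of its intended color, and has that color. This proves \eqref{dense} for $n+1$.

Now let $u := G + \sum_n w_n$, which is a landscape with the same modes as $G$. By (F2), \eqref{dense} holds for $u$ and every $n$. Each point of $\overline D\times\{s_\infty\}$ thus lies in two closed clusters, and so in no cluster. By Lemma~\ref{lem:mirror}, no cluster meets $\partial D\times\R$ either. Hence no cluster meets the boundary of the open set $D\times(-\infty,s_\infty)$. This set contains no mode and clusters are connected, so no cluster meets the set at all. This contradicts the density of the clusters, and proves the theorem. \qed

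\end{document}
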